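# Which First-Order Congestion Control Algorithms Converge on Every Delay-Free Network?

Claude

*Autonomous unpublished manuscript*

Abstract— **The known primal/dual congestion control algorithms are proved stable by means of a cost or energy that adds up over sources and links. This paper establishes a converse. It treats smooth, delay-free, single-path fluid algorithms with one state per source and per link, under mild monotonicity and growth conditions. The gains are arbitrary, and the algorithm must accept all capacities and nearly linear utilities. It is shown that such an algorithm reaches the optimal rates on every network if and only if either all of its laws are affine in the feedback signal, or all of them satisfy an explicit δ-passivity inequality. In every other case, some finite network built only from the algorithm's own laws has a periodic orbit. Each of the two classes solves an optimal control problem, the second as long as its states stay positive. The construction also gives necessary passivity conditions for stable source controllers of any order.**

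## I. Introduction

Since the work of Kelly, Maulloo and Tan [2], congestion control has been understood as a distributed method for maximizing utility. In the duality model [3], a protocol consists of rules by which sources update their rates and links update their prices. The designer does not know the network on which these rules will run, so they should converge on all networks. Lavaei, Doyle and Low [1] associated cost functionals with the standard algorithms and used them to deduce stability. This raises the opposite question: does stability on every network force an algorithm to have such a structure, or are there good algorithms of an entirely different kind?

Two sufficient conditions are known when both sources and links are dynamic. The first covers laws that are affine in the feedback and have state-dependent gains [4], and it was interpreted as passivity by Wen and Arcak [5]. The second concerns the time derivatives of the signals. It underlies the Krasovskii argument of [6] and the theory of stable games [7], and it is called δ-passivity [8]. The two notions are distinct [9], [10]. Structural requirements on plug-and-play flow control have also been studied in [11].

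Converse passivity theorems are available for linear systems [12], for certain input-output maps [13], for nonlinear systems in terms of extractable energy [14], and for learning dynamics [15], [16]. These results fix a notion of passivity in advance and draw a destabilizing environment from the corresponding class. A congestion control algorithm faces no such environment. It meets only copies of its own laws, which exchange nonnegative signals through a matrix of zeros and ones.

This paper proves that the two known conditions are nevertheless the only possibilities, within the first-order, delay-free model of Section II, provided that arbitrary gains, all capacities and nearly linear utilities are allowed. Sufficiency follows the works above. The contribution is necessity: if the laws do not all meet the same condition, a finite network with an exact periodic orbit is constructed. The proof tracks power harmonic by harmonic, an idea that goes back to the Manley-Rowe relations [17] and is related to the lossless S-procedure [18].

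Sections II and III describe the model and the problem. Section IV gives the classification, and Section V derives a cost functional for each class. Section VI treats controllers of higher order, and Section VII concludes. The longer proofs appear in the appendix.

## II. Preliminaries

Let $R$ be a finite routing matrix with entries in $\{0,1\}$ and no zero column. Its rows are the links $l$ and its columns are the sources $r$. Denote the rates by $\mathbf x$, the link prices by $\mathbf p$, the loads by $\mathbf y=R\mathbf x$ and the route prices by $\mathbf q=R^T\mathbf p$. The desired allocation $\mathbf x^*$ is the solution of:

$$\max_{\mathbf x\ge 0}\ \sum_r U_r(x_r)\quad\text{subject to}\quad R\mathbf x\le\mathbf c \tag{1}$$

### A. Laws and protocols

A *source law* consists of a utility $U$ and an update rule $F$ such that:

- $U$ is smooth on an interval $X$, with $U'>0$ on $X$ and $U''(x)<0$ for $x>0$. Either $X=[0,\infty)$, or $X=(0,\infty)$ and $U'(0^+)=\infty$.
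- $F(x,q)$ is smooth on $X\times[0,\infty)$, with $\partial F/\partial q<0$ and $F(x,U'(x))=0$.
- $F(x,0)/x$ is bounded for $x\ge1$.

A *link law* consists of a capacity $c>0$ and an update rule $G$ such that:

- $G(p,y)$ is smooth on $[0,\infty)^2$, with $\partial G/\partial y>0$ and $G(p,c)=0$.
- For each $y$, the ratio $G(p,y)/(1+p)$ is bounded above.

A *protocol* is any collection of source and link laws. A *network* of the protocol is a routing matrix together with a law from the protocol and an arbitrary gain $\kappa>0$ for each source and link. It evolves according to:

$$\dot x_r=\kappa_r\big(F_r(x_r,q_r)\big)^+_{x_r},\qquad \dot p_l=\kappa_l\big(G_l(p_l,y_l)\big)^+_{p_l} \tag{2}$$

where $(v)^+_z$ equals $v$ if $z>0$ and $\max(v,0)$ if $z=0$. Such projected equations have unique absolutely continuous local solutions, which depend continuously on the data [19].

A protocol is called *rich* if it meets two requirements:

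- It has a link law for every capacity.
- For all $\beta,\delta>0$ and every compact interval in $(0,\infty)$, it has a source law with $|U'-\beta|\le\delta$ on that interval.

The second requirement holds, for instance, if all weighted $\alpha$-fair utilities are accepted.

### B. Common notation

Sources and links are both called *components*. Each has a state $z$, an input $w$, a field $f(z,w)$ and a rest input $\bar w(z)$:

- For a source, $z=x$, $w=-q$, $f(z,w)=F(z,-w)$ and $\bar w=-U'$.
- For a link, $z=p$, $w=y$, $f=G$ and $\bar w=c$.

With the subscripts $z$ and $w$ denoting partial derivatives, $f_w>0$ and $f(z,\bar w(z))=0$. Summing over the components $d$ of a network gives:

$$\sum_d z_dw_d=-\mathbf x^TR^T\mathbf p+\mathbf p^TR\mathbf x=0 \tag{3}$$

The same identity holds for time derivatives and for differences of two network states. Define:

$$S(z,w):=\int_{\bar w(z)}^{w}f(z,s)\,ds\ \ge0,\qquad a(z,w):=-\frac{S_z(z,w)}{f(z,w)} \tag{4}$$

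Since $S_z=\int_{\bar w}^wf_z\,ds$, the function $a$ extends continuously to the curve $f=0$, where it equals $-f_z/f_w=\bar w'(z)$. For a source with $z>0$, this value is $-U''(z)>0$.

## III. Motivation and problem formulation

Call a protocol *universally stable* if $\mathbf x(t)\to\mathbf x^*$ on each of its networks and from every initial state. The problem is to find all rich, universally stable protocols. As a test case, consider:

$$F=h_1(x)\,\varphi_1\big(U'(x)-q\big),\qquad G=h_2(p)\,\varphi_2(y-c) \tag{5}$$

The functions $h_i$ are state-dependent gains, as in [1]. The functions $\varphi_i$ describe a nonlinear response to the error, such as a soft limit on the speed of adaptation. Each modification of the basic algorithm is harmless on its own, and one might expect that they can be combined.

Linearization cannot decide this. For any protocol, the linearization of (2) at a positive equilibrium has the form:

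$$\dot{\tilde{\mathbf x}}=\Lambda_1\big(\operatorname{diag}(U_r'')\,\tilde{\mathbf x}-R^T\tilde{\mathbf p}\big),\qquad \dot{\tilde{\mathbf p}}=\Lambda_2R\,\tilde{\mathbf x} \tag{6}$$

with positive diagonal matrices $\Lambda_i$. The function $\tilde{\mathbf x}^T\Lambda_1^{-1}\tilde{\mathbf x}+\tilde{\mathbf p}^T\Lambda_2^{-1}\tilde{\mathbf p}$ has derivative $2\sum_rU_r''\tilde x_r^2$. By LaSalle's principle, (6) is exponentially stable for every real matrix $R$ of full row rank. The obstruction to be found is therefore nonlinear.

## IV. Classification of the stable protocols

Write $\langle\cdot\rangle$ for the average over $[0,2\pi]$, and $\hat z_k=\langle ze^{-ikt}\rangle$. For smooth $2\pi$-periodic signals $z$ and $w$, define the power absorbed at the harmonic $k\ge1$ as $P_k:=\operatorname{Re}(\hat z_k\overline{\hat w_k})$. Parseval's identity gives:

$$2\sum_kP_k=\langle zw\rangle-\langle z\rangle\langle w\rangle,\qquad 2\sum_kk^2P_k=\langle\dot z\dot w\rangle \tag{7}$$

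### A. Simple illustrative example

The mechanism can be seen informally with two idealized components and two harmonics. A component $\dot z=\varphi(w)$ satisfies $\langle\dot z\dot w\rangle=0$, and hence $P_1+4P_2=0$. A component $\dot z=h(z)w$ satisfies $\langle zw\rangle=\langle w\rangle=0$, and hence $P_1+P_2=0$.

Both components move power between the harmonics, but they do so at different exchange rates. If the first operates at $(P_1,P_2)=(-4,1)$ and the second at $(2,-2)$, the total is $(-2,-1)$. The pair then supplies power at both harmonics, and this power can sustain the signals that drive it. The proof below carries out this idea with damped laws and a genuine routing matrix.

### B. General case

Define two classes of laws:

- *Class A:* $f$ is affine in the input, so that $f(z,w)=h(z)(w-\bar w(z))$ for a positive function $h$.
- *Class B:* $fS_z\le0$ everywhere, or equivalently $a\ge0$.

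While $z>0$, every component obeys:

$$\frac{d}{dt}\,\kappa S(z,w)=\dot z\dot w-a(z,w)\dot z^2 \tag{8}$$

Thus class B expresses δ-passivity with the storage function $\kappa S$.

**Theorem 1:** For a rich protocol as defined in Section II, the following statements are equivalent:

(i) The protocol is universally stable.

(ii) No network of the protocol whose routing matrix has full row rank has a nonconstant periodic solution.

(iii) Either all laws of the protocol are of class A, or all of them are of class B.

Statement (iii) involves neither networks nor trajectories, and it can be checked directly from the update rules. For example:

- Every law with $f_z\le0$ is of class B. Kelly's rule $F=1-xq$ and the Reno fluid rule $F=(1-q)/\tau^2-qx^2/2$ belong to both classes.
- The link rule $G=h(p)(y-c)$ of [1] is of class A. It is of class B only when $h$ is constant.
- The rule $F=\tanh(U'(x)-q)$ is of class B and not of class A.

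**Corollary 1:** Let $h_1,h_2$ be smooth and positive on $[0,\infty)$ with at most linear growth. Let $\varphi_1,\varphi_2$ be smooth on $\mathbb R$, with $\varphi_i(0)=0$ and $\varphi_i'>0$. The protocol (5), taken over all admissible utilities and capacities, is universally stable if and only if both $\varphi_i$ are linear or both $h_i$ are constant.

*Proof:* All laws are of class A exactly when both $\varphi_i$ are linear. With $e=w-\bar w(z)$, one has:

$$fS_z=hh'\varphi(e)\int_0^e\varphi(s)\,ds-h^2\varphi(e)^2\,\bar w'(z)$$

This is nonpositive if $h'=0$. Conversely, $e$ takes both signs, and $\bar w'(z)$ is zero for links and can be arbitrarily small for sources while $\bar w(z)$ is held fixed. Hence class B forces $h_1'=h_2'=0$. ■

In particular, the rules $F=\tanh(U'(x)-q)$ and $G=(1+p)(y-c)$ oscillate together on some network, although each belongs to a universally stable protocol.

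### C. Proof of the classification

A *cycle* of a law is a smooth $2\pi$-periodic solution $(z,w)$ of $\dot z=\kappa f(z,w)$, for some $\kappa>0$, along which the state and the received price or load are positive. It is a *$K$-cycle* if $w$ is a trigonometric polynomial of degree at most $K$. Let $\mathcal C_K\subset\mathbb R^K$ be the closed convex cone generated by the vectors $(P_1,\dots,P_K)$ of all $K$-cycles of the protocol's laws. The next three lemmas are proved in the appendix.

**Lemma 1:** A law that is not of class B has, for some $K$, a $K$-cycle with $\sum_kk^2P_k<0$.

**Lemma 2:** The following statements hold for all sufficiently large $K$:

(a) If some law is not of class A, then $\mathcal C_K$ contains the hyperplane $\sum_kk^2P_k=0$.

(b) If some link law is $h(p)(y-c)$ with $h$ nonconstant, then $\mathcal C_K$ contains the hyperplane $\sum_kP_k=0$.

**Lemma 3:** If the protocol is rich and some $\mathcal C_K$ contains a vector whose entries are all negative, then some network of the protocol with a full-row-rank routing matrix has a nonconstant periodic solution.

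*Proof of Theorem 1:* The appendix shows that (iii) implies (i). Under (i), a periodic solution has constant rates and loads. Each price is then monotone, and hence constant. This gives (ii).

Suppose that (iii) fails. Then one law is not of class A, and one law, possibly the same, is not of class B. For large $K$, Lemma 1 provides $P\in\mathcal C_K$ such that:

$$\mu:=\frac{\sum_{k\le K}k^2P_k}{\sum_{k\le K}k^2}<0$$

By Lemma 2(a), the vector $(\mu,\dots,\mu)-P$ lies in $\mathcal C_K$. Hence so does $(\mu,\dots,\mu)$, and Lemma 3 shows that (ii) fails. ■

## V. Optimal control for the two classes

By Theorem 1, a cost functional for each class yields one for every rich, universally stable protocol. The controls competing with the protocol below may use the state of the whole network. Put $U^\star(u):=\sup_{v\in X}\{U(v)-uv\}$.

**Theorem 2:** Fix a network, an initial state and a horizon $T>0$.

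(a) Let all laws be of class A. Give each source a positive control $u_r$ through $\dot x_r=\kappa_rh_r(x_r)(u_r-q_r)^+_{x_r}$, and leave the links unchanged. The feedback $u_r=U_r'(x_r)$, which produces (2), maximizes:

$$\int_0^T\Big(\sum_r\big(U_r(x_r)-U_r^\star(u_r)\big)-\mathbf c^T\mathbf p\Big)dt-W(T),\qquad W:=\sum_d\int_1^{z_d}\frac{s\,ds}{\kappa_dh_d(s)} \tag{9}$$

(b) Let all laws be of class B, and let the solution of (2) be positive on $[0,T]$. Give each component an internal reference $\xi_d$ through $\dot z_d=\kappa_df_d(\xi_d,w_d)$, $\dot\xi_d=u_d$ and $\xi_d(0)=z_d(0)$. Among the controls that keep all $z_d$ and $\xi_d$ positive, the feedback $u_d=\dot z_d$, which produces (2), minimizes:

$$\frac12\int_0^T\sum_da_d(\xi_d,w_d)\big(\dot z_d^2+u_d^2\big)dt+E(T),\qquad E:=\sum_d\kappa_dS_d(\xi_d,w_d) \tag{10}$$

*Proof:* In case (a), identity (3) gives $\dot W=\mathbf u^T\mathbf x-\mathbf c^T\mathbf p$, even when a projection is active. Therefore (9) equals:

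$$-W(0)+\int_0^T\sum_r\big(U_r(x_r)-u_rx_r-U_r^\star(u_r)\big)dt$$

The integrand is nonpositive and vanishes under the stated feedback. In case (b), equations (3) and (4) give $\dot E=-\sum_da_d\dot z_du_d$. Therefore (10) equals $E(0)+\frac12\int_0^T\sum_da_d(u_d-\dot z_d)^2dt$. ■

The functional (9) accumulates the difference between a primal and a dual objective. It is of Brezis-Ekeland type [20] and parallels Theorem 4 of [1]. The functional (10) penalizes motion and control effort, as does Theorem 5 of [1]. The control inputs here differ from the one in Section VI of [1], whose results are not used.

## VI. Source controllers of higher order

Consider a source controller with any number of states:

$$\dot\chi=\kappa F(\chi,q),\qquad x=\psi(\chi)>0 \tag{11}$$

where $F$ and $\psi$ are smooth for $\chi$ in an open set and $q>0$. Assume that, under some constant price $q^\circ>0$, all solutions converge to an equilibrium $\chi^\circ$ at which $\partial F/\partial\chi$ is Hurwitz. Set $x^\circ=\psi(\chi^\circ)$.

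**Theorem 3:** Add this controller, with arbitrary gains, to a rich protocol. Assume that no resulting network has a nonconstant periodic solution. Consider any trajectory of (11) on $[0,T]$ that starts at $\chi^\circ$ and is driven by a smooth positive price.

(a) If the protocol has a link law $h(p)(y-c)$ with $h$ nonconstant, then $\int_0^T(x-x^\circ)(q-q^\circ)\,dt\le0$.

(b) If the protocol has a first-order law that is not of class A, and $q=q^\circ$ near $0$ and $T$, then $\int_0^T\dot x\dot q\,dt\le0$.

The proof is given in the appendix. Part (a) is the input-output form of the source passivity used in [5] for primal/dual algorithms. Once a single link rule has a price-dependent gain, this design principle becomes a requirement.

## VII. Conclusions

This work classifies the rich, first-order, delay-free protocols that converge on every network for all gains. They form two classes, and each class comes with a cost functional. Laws that share neither class can be assembled into a finite oscillating network.

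That network may be very large and have widely separated gains, and its periodic orbit is not claimed to be attracting. Protocols with restricted gains or a single fixed utility are not classified here, nor are models with delays or multipath sources.

## Appendix

### A. Proof that (iii) implies (i) in Theorem 1

*Boundedness.* Fix a source $r$ and a link $l$ on its route, and put $\bar x=c_l+1$. While $x_r\ge\bar x$, one has $\dot p_l\ge\kappa_lG_l(p_l,\bar x)>0$. After a bounded time in this region, $q_r>U_r'(\bar x)$ and $x_r$ decreases. Until then $x_r$ grows at most exponentially. Hence the rates are bounded.

Next choose $\underline x>0$ so small that rates at most $\underline x$ give $y_l<c_l$, and choose $\bar p>\max_rU_r'(\underline x)$. While $p_l\ge\bar p$, each rate through $l$ that is at least $\underline x$ decreases at a speed bounded away from zero. After a bounded time, $p_l$ therefore decreases, and until then it grows at most exponentially. Hence the prices are bounded.

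Bounded prices keep every rate with $U_r'(0^+)=\infty$ away from zero. Each solution is thus global, Lipschitz and confined to a compact subset of the state space.

*Class A.* Let $(\mathbf x^*,\mathbf p^*)$ satisfy the Karush-Kuhn-Tucker (KKT) conditions of (1), and define:

$$V=\sum_d\int_{z_d^*}^{z_d}\frac{s-z_d^*}{\kappa_dh_d(s)}\,ds\ \ge0$$

An active projection can only lower $\dot V$, so $\dot V\le\sum_d(z_d-z_d^*)(w_d-\bar w_d(z_d))$. The KKT conditions give $(z_d-z_d^*)(w_d^*-\bar w_d(z_d^*))\le0$. Together with (3), this yields:

$$\dot V\le\sum_r(x_r-x_r^*)\big(U_r'(x_r)-U_r'(x_r^*)\big)\le0$$

The sum is integrable and uniformly continuous in time, so it tends to zero. Hence $\mathbf x\to\mathbf x^*$.

*Class B.* Fix a component and a time $T$. Almost everywhere on the set where $z=0$, one has $\dot z=0$. The rest of $(0,T)$ is a countable union of disjoint open intervals.

At a left endpoint $t_0>0$ of such an interval, $z=0$ and $f=0$. Indeed, $f>0$ would make $z$ strictly increasing near $t_0$, forcing $z(t_0)>0$, while $f<0$ would prevent $z$ from leaving zero. Thus $S=0$ at these endpoints. Integrating (8) over all the intervals gives:

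$$\int_0^T\big(\dot z\dot w-a\dot z^2\big)dt\ge-\kappa S(z(0),w(0))$$

Summing and using (3) shows that $\int_0^\infty\sum_da_d\dot z_d^2\,dt<\infty$.

Through each $\omega$-limit point there passes a bounded solution defined for all real times, obtained as a locally uniform limit of time shifts. Along it, $af^2=0$ wherever $z>0$. Suppose that a source has $z>0$ and $f\ne0$ at some time, and follow it in the time direction in which $z$ increases. It stays in the set $\{a=0\}$. On a compact set with $z>0$, this set is separated from $\{f=0\}$, where $a>0$. Hence $|f|$ stays bounded away from zero and $z$ is unbounded, a contradiction.

The rates and loads are therefore constant along this solution. If $y_l\ne c_l$, then $G_l(\cdot,y_l)$ has no zero, and boundedness in both time directions forces $y_l<c_l$ and $p_l\equiv0$. If $y_l=c_l$, then $p_l$ is constant. The limit point is thus an equilibrium of (2). It satisfies the KKT conditions, so its rate vector is $\mathbf x^*$. ■

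### B. Proof of Lemma 1

The following fact is used here and in the proof of Lemma 3.

**Lemma 4:** Given a cycle, let $z$ solve $\dot z=\kappa f(z,w+b)$ on $[0,2\pi]$, where $b$ is constant. The map $(z(0),b)\mapsto(z(2\pi)-z(0),\langle z\rangle)$ has an invertible Jacobian at the cycle.

*Proof:* A kernel vector gives a periodic solution of $\dot{\tilde z}=\kappa f_z\tilde z+\kappa f_w\tilde b$ with zero mean. This solution vanishes at some time. Since $f_w>0$, variation of constants over the following period gives $\tilde b=0$, and then $\tilde z\equiv0$. ■

By (4), (7) and (8), every cycle satisfies $2\sum_kk^2P_k=-\kappa^2\langle fS_z\rangle$. It suffices to find a $K$-cycle with $\langle fS_z\rangle>0$.

Since $f_w>0$, the pair $(z,v)$ with $v=f(z,w)$ is a coordinate system on the interior of the domain. For each $z$, the variable $v$ ranges over an open interval containing zero. Write $S_z=\sigma(z,v)$, and note that $\sigma(z,0)=0$. As the law is not of class B, there are a velocity $v_1$ and a nondegenerate compact interval $Z\subset(0,\infty)$ on which $v_1\sigma(z,v_1)>0$.

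Let $z(t)$ cross $Z$ with velocity $v_1$ and return with velocity $-\varepsilon v_1$. The first passage contributes a fixed positive amount to $\int\dot z\,\sigma(z,\dot z)dt$. The contribution of the return is at most $|Z|\max_Z|\sigma(z,-\varepsilon v_1)|$ in absolute value, which tends to zero with $\varepsilon$. The total is therefore positive for small $\varepsilon$, and it stays positive after a slight mollification of this periodic wave.

Recover $w$ from $\dot z=f(z,w)$, and choose $\kappa$ to rescale the period to $2\pi$. This gives a cycle with $\langle fS_z\rangle>0$. Finally, approximate $w$ uniformly by trigonometric polynomials. By Lemma 4 and the implicit function theorem, small adjustments of $z(0)$ and of the constant term produce $K$-cycles that converge uniformly to this cycle. The strict inequality persists. ■

### C. Proof of Lemma 2

**Lemma 5:** Let $g$ be smooth and not affine on an open interval $I$, with $g'>0$ and $g(w_0)=0$ for some $w_0\in I$. Call a real trigonometric polynomial $w$ *admissible* if it takes values in $I$ and $\langle g(w)\rangle=0$. Put:

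$$\Theta_k(w)=\operatorname{Im}\big(\widehat{g(w)}_k\,\overline{\hat w_k}\big)$$

For large $K$, the span of the vectors $(\Theta_1,\dots,\Theta_K)$, over admissible $w$ of degree at most $K$, contains the hyperplane $\sum_kk\Theta_k=0$.

*Proof:* Let $(\nu_1,\dots,\nu_K)$ be orthogonal to all these vectors. It must be shown that $\nu_k=k\nu_1$. Set $\nu_0=0$ and $\nu_{-k}=-\nu_k$, and define a linear operator by $Ne^{ikt}=i\nu_ke^{ikt}$. Orthogonality means that:

$$\langle g(w)\,Nw\rangle=0\quad\text{for all admissible }w\text{ of degree at most }K \tag{12}$$

*A base signal.* There is an even admissible polynomial $Q$, independent of $K$, such that $\gamma_2:=\langle g''(Q)\rangle$ and $\gamma_3:=\langle g'''(Q)\rangle$ are not both zero. Suppose otherwise. For $s<w_0<s'$ in $I$, take an even step function with the values $s,s'$ in proportions that make the mean of $g$ zero. Its Fejér means become admissible after adding constants that tend to zero. Passing to the limit in $\langle g''(Q)\rangle=0$ gives:

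$$\frac{g''(s)}{g(s)}=\frac{g''(s')}{g(s')}$$

Hence $g''=\lambda g$ on $I$ for a constant $\lambda$. The choice $Q\equiv w_0$ gives $0=g'''(w_0)=\lambda g'(w_0)$. Thus $\lambda=0$ and $g$ is affine, a contradiction.

*Separation of frequencies.* Fix a set of at most three frequencies in $\{1,\dots,K\}$. Let $u$ be any real trigonometric polynomial that has only these frequencies. Sums of at most four of them, with signs and repetitions, take at most $7^4$ values, each bounded by $4K$ in absolute value. Each nonzero value has at most one prime factor above $2\sqrt K$.

For large $K$, Bertrand's postulate gives more than $7^4$ primes between $2\sqrt K$ and $K/\max(1,\deg Q)$. Choose one of them, $L$, that divides none of the nonzero sums, and put $Q_L(t)=Q(Lt)$. If $\phi$ has period $2\pi/L$ and $\Pi$ is a product of at most four factors $u$ or $Nu$, then:

$$\langle\phi\,\Pi\rangle=\langle\phi\rangle\langle\Pi\rangle \tag{13}$$

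*Expansion.* By the implicit function theorem, $w=Q_L+b(\varepsilon)+\varepsilon u$ is admissible for small $\varepsilon$ and a smooth function $b$ with $b(0)=0$. Equation (13) gives $b'(0)=0$, so $b=O(\varepsilon^2)$. Expand $g(w)$ about $Q_L$ in (12).

Each function $g^{(j)}(Q_L)$ is even and $NQ_L$ is odd. It follows from (13) that $\langle g(w)NQ_L\rangle=O(\varepsilon^5)$. Since $\langle Nu\rangle=\langle uNu\rangle=0$, the remaining part of (12) becomes:

$$\frac{\gamma_2}{2}\varepsilon^3\langle u^2Nu\rangle+\frac{\gamma_3}{6}\varepsilon^4\langle u^3Nu\rangle+O(\varepsilon^5)=0$$

Fix $m\in\{2,3\}$ with $\gamma_m\ne0$. Then:

$$0=\langle u^mNu\rangle=\frac{i}{m+1}\sum_{k_0+\dots+k_m=0}(\nu_{k_0}+\dots+\nu_{k_m})\,\hat u_{k_0}\cdots\hat u_{k_m}$$

This polynomial in the coefficients of $u$ and their conjugates vanishes identically. Hence $\nu_{k_0}+\dots+\nu_{k_m}=0$ for every zero-sum tuple with at most three distinct absolute values, all in $\{1,\dots,K\}$.

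If $m=2$, the tuples $(1,k,-k-1)$ give $\nu_{k+1}=\nu_k+\nu_1$. If $m=3$, the tuples $(1,1,k,-k-2)$ and $(2,2,-1,-3)$ give $\nu_{k+2}=\nu_k+2\nu_1$ and $\nu_2=2\nu_1$. In both cases $\nu_k=k\nu_1$. ■

Replacing $w(t)$ by $w(-t)$ preserves admissibility and changes the sign of $\Theta$. The convex cone generated by the vectors $\Theta(w)$ is therefore equal to their span.

*Part (a).* Choose $z_0>0$ such that $g=f(z_0,\cdot)$ is not affine, and let $w$ be admissible. Solve $\dot z=\kappa f(z,w+b)$ with $z(0)=z_0$. The equation $\langle f(z,w+b)\rangle=0$ holds at $\kappa=b=0$, and its derivative in $b$ there is $\langle g'(w)\rangle>0$. It thus has solutions $b(\kappa)\to0$, which define $K$-cycles for small $\kappa>0$.

For these cycles, $ik\hat z_k/\kappa\to\widehat{g(w)}_k$, and hence $P_k/\kappa\to\Theta_k(w)/k$. The closed cone $\mathcal C_K$ contains all vectors $(\Theta_k(w)/k)_k$, and Lemma 5 gives the claim.

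*Part (b).* Let $H(p)=\int_1^pds/h(s)$ for $p>0$, and let $g=H^{-1}-1$. This function is not affine because $g'=h\circ H^{-1}$. For an admissible polynomial $s(t)$, put $p=1+g(s)$ and $y=c+\dot s/\kappa$, with $\kappa$ large enough that $y>0$. Then $\dot p=\kappa h(p)(y-c)$, so this is a $K$-cycle. It has $P_k=k\Theta_k(s)/\kappa$, and Lemma 5 again gives the claim. ■

### D. Proof of Lemma 3

The oscillation is first produced in a system with signed couplings, which is then converted into a network.

A *generalized network* has components of source type and of link type, with positive integer multiplicities $n_d$ and inputs:

$$w_d=w_d^0+\sum_eJ_{de}\,n_ez_e \tag{14}$$

Here the $w_d^0$ are constants, $J$ is real and skew-symmetric, and $J_{de}=0$ when $d$ and $e$ have the same type.

Let the gains and the initial state depend continuously on $\omega\in\overline\Omega$, where $\Omega$ is a bounded open set with the dimension of the state. Let $\Phi(\omega)$ be the state at time $2\pi$ minus the initial state. Call this family *essential* if:

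- All its solutions exist on $[0,2\pi]$ and are nonconstant.
- Every component that obeys a law of the protocol has a positive state and receives a positive price or load throughout.
- $\Phi$ has no zero on $\partial\Omega$, and its Brouwer degree at zero is nonzero.

An essential family contains a nonconstant periodic solution. By Gronwall's inequality and the invariance of degree, it stays essential under sufficiently small uniform perturbations of the vector field near its trajectories.

**Step 1: an oscillator with linear auxiliary components.** By hypothesis, a finite nonnegative combination of power vectors is negative in every entry. Its coefficients may be taken rational, and then integer. There is thus a finite list of $K$-cycles whose total power is negative at each harmonic $1,\dots,K$. Replace each cycle by its $2K+1$ shifts through multiples of $2\pi/(2K+1)$, and denote the resulting list by $(z_d^\circ,w_d^\circ)$.

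Introduce $2K$ reference signals $\zeta_j^\circ=u_j^\circ+iv_j^\circ$, namely $e^{ikt}$ and $ie^{ikt}$ for $1\le k\le K$. Let $k_j$ be the frequency of the $j$-th signal. Put $e_{dj}=v_j^\circ$ if $d$ is a source and $e_{dj}=u_j^\circ$ if $d$ is a link. There are real coefficients $\alpha_{dj}$ such that $w_d^\circ=\langle w_d^\circ\rangle+\sum_j\alpha_{dj}e_{dj}$. They satisfy:

$$\Pi_j:=\sum_d\alpha_{dj}\langle e_{dj}z_d^\circ\rangle<0 \tag{15}$$

Indeed, with $k=k_j$, each summand has the form $P_k\pm\operatorname{Re}(\hat z_k\hat w_k)$. The second term cancels over the $2K+1$ shifts, since $2K+1$ does not divide $2k$.

Fix $\rho$ with $\rho^2>2\max_j|\Pi_j|$. Let each listed component run with its own law and gain. Its input is $b_d+\sum_j\alpha_{dj}v_j$ for a source and $b_d+\sum_j\alpha_{dj}u_j$ for a link, where:

$$\begin{aligned}
\dot b_d&=\eta\big(\langle z_d^\circ\rangle-z_d\big)\\
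\dot u_j&=(k_j+\eta\lambda_j)\Big(-v_j-\eta\sum_{\text{links }d}\alpha_{dj}z_d\Big)\\
\dot v_j&=(k_j+\eta\lambda_j)\Big(u_j-\eta\sum_{\text{sources }d}\alpha_{dj}z_d-\eta\rho s_j\Big)\\
\dot s_j&=\theta_j(\rho v_j-s_j)
\end{aligned} \tag{16}$$

For small $\eta>0$, this is a generalized network with unit multiplicities. The states $u_j,s_j$ have source type, $v_j$ has link type, and $b_d$ has the type opposite to $d$. Each new component obeys $\dot z=\kappa(w-\mu z)$, with $\mu=1$ for $s_j$ and $\mu=0$ otherwise. The gain of $u_j$ and $v_j$ is $\eta(k_j+\eta\lambda_j)$, and they are coupled by the entries $\pm1/\eta$.

Put $\zeta_j=u_j+iv_j$ and fix $\zeta_j(0)=\zeta_j^\circ(0)$. Take as parameters all the numbers $z_d(0),b_d(0),s_j(0),\theta_j,\lambda_j$. Their count equals the state dimension. Differentiating $\zeta_j\overline{\zeta_j^\circ}$ shows that, as $\eta\to0$:

$$\frac{\zeta_j(2\pi)-\zeta_j(0)}{2\pi\eta\,\zeta_j(0)}\to i\lambda_j-k_j\Big\langle\overline{\zeta_j^\circ}\Big(\sum_{\text{links}}\alpha_{dj}z_d+i\sum_{\text{sources}}\alpha_{dj}z_d+i\rho s_j\Big)\Big\rangle \tag{17}$$

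Likewise, $(b_d(2\pi)-b_d(0))/(2\pi\eta)\to\langle z_d^\circ\rangle-\langle z_d\rangle$. Both limits are evaluated at $\eta=0$, where $\zeta_j=\zeta_j^\circ$ and $b_d$ is constant. After these invertible rescalings, $\Phi$ converges locally uniformly to a smooth map $\Phi_0$. The equation $\Phi_0=0$ is block triangular:

- The equations for $z_d$ and $b_d$ involve only $z_d(0)$ and $b_d(0)$. The given cycle solves them, and Lemma 4 shows that this solution is nondegenerate.
- The equation $s_j(2\pi)=s_j(0)$ determines $s_j(0)$ nondegenerately for each $\theta_j>0$. The real part of (17) then vanishes exactly when $\Pi_j+\rho^2\theta_j^2/(2(k_j^2+\theta_j^2))=0$. By (15) and the choice of $\rho$, this equation has a simple positive root.
- The imaginary part of (17) determines $\lambda_j$ with unit derivative.

Thus $\Phi_0$ has a nondegenerate zero. Take a small ball around it as $\Omega$, and fix a small $\eta$. The resulting family is essential.

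**Step 2: replacing the linear components by laws of the protocol.** First change $\mu=0$ to a small positive value in the linear components of source type. For each linear component, choose a law of the same type and a rest point $(z^\bullet,w^\bullet)$ with $z^\bullet>0$. Put $\sigma=\sqrt{\mu/|U''(z^\bullet)|}$ for a source and $\sigma=1$ for a link.

Run this law with gain $\kappa\sigma^2/f_w(z^\bullet,w^\bullet)$, state $z^\bullet+\varepsilon\sigma z$ and input $w^\bullet+\varepsilon w/\sigma$. At the rest point, $f_z/f_w$ equals $U''$ for a source and zero for a link. The equation for $z$ therefore converges locally uniformly to $\dot z=\kappa(w-\mu z)$ as $\varepsilon\to0$.

Take $1/\varepsilon$ to be a large integer. The form (14) is preserved by giving the component multiplicity $\varepsilon^{-2}$, multiplying its row and column of $J$ by $\varepsilon/\sigma$, and adjusting the constants. After fixing $\varepsilon$, perturb $J$ to have rational entries. The result is an essential family that uses only laws of the protocol. Call its components the *core*. They are coupled by:

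$$y_l=y_l^0+\sum_rA_{lr}n_rx_r,\qquad q_r=q_r^0+\sum_lA_{lr}n_lp_l \tag{18}$$

where $A$ is rational.

**Step 3: removing signs and offsets.** Let $\mathcal K$ be a compact neighborhood of the core trajectories on which the states and the expressions (18) are positive. Write $A_{lr}=E_{lr}-E'_{lr}/H$ with positive integers $E_{lr},E'_{lr},H$.

For each index $r$, each pair $lr$ and each index $l$, add one source with rate $\xi$ and one link with price $\pi$, both of multiplicity one. The core source $r$ now receives the price $\pi_r$, and the core link $l$ receives the load $\xi_l$. The new components are connected as follows:

| Index | Load of the new link | Capacity | Price seen by the new source | Target $U'$ |
|---|---|---|---|---|
| $r$ | $n_rx_r+\xi_r$ | $C$ | $\pi_r+\sum_l(E_{lr}\pi_l+\pi_{lr})$ | $B_r$ |
| $lr$ | $\xi_r+H\xi_{lr}$ | $2C$ | $E'_{lr}\pi_l+H\pi_{lr}$ | $B'$ |
| $l$ | $\xi_l+\sum_r(E_{lr}\xi_r+E'_{lr}\xi_{lr})$ | $C_l$ | $n_lp_l+\pi_l$ | $B$ |

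The enlarged system has the form (18) with zero offsets and a nonnegative integer matrix $\tilde A$.

Freeze the core state. Setting the new loads equal to their capacities gives:

$$\xi_r=C-n_rx_r,\qquad \xi_{lr}=\frac{2C-\xi_r}{H},\qquad \xi_l=C_l-\sum_r\Big(A_{lr}\xi_r+\frac{2CE'_{lr}}{H}\Big)$$

Setting the new route prices equal to their targets gives:

$$\pi_l=B-n_lp_l,\qquad \pi_{lr}=\frac{B'-E'_{lr}\pi_l}{H},\qquad \pi_r=B_r-\sum_l\Big(A_{lr}\pi_l+\frac{B'}{H}\Big)$$

Choose $C$, $B$ and then $B'$ so large that $\xi_r,\xi_{lr},\pi_l,\pi_{lr}$ are positive on $\mathcal K$. Choose $C_l$ and $B_r$ so that $\xi_l$ and $\pi_r$ coincide with the expressions (18). These constants are positive, because the table represents them as sums of positive numbers.

By richness, there are link laws with these capacities. There are also source laws whose marginal utilities are arbitrarily close to their targets on the compact ranges of the rates $\xi$. With these laws, the equilibrium rates of the new components are unchanged, and their equilibrium prices change arbitrarily little. The new components thus have a positive equilibrium $\Gamma(\mathbf z)$ that depends smoothly on the core state $\mathbf z\in\mathcal K$. The core driven by $\Gamma(\mathbf z)$ is still an essential family. Denote its displacement by $\Phi$.

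The linearization of the new components at $\Gamma(\mathbf z)$ has the form (6). By the table, its routing matrix is square and triangular with a nonzero diagonal. The linearization is therefore Hurwitz throughout $\mathcal K$.

Give all new components the gain $1/\varepsilon$, and let $\mathbf e$ be their deviation from $\Gamma(\mathbf z)$. The usual singular perturbation estimate applies. Namely, let $M(\mathbf z)$ solve the Lyapunov equation of the unit-gain linearization with right side $-I$, and put $V=\mathbf e^TM(\mathbf z)\mathbf e$. While $\mathbf z\in\mathcal K$ and $\mathbf e$ is small, $\varepsilon\dot V\le-c_1V+c_2\varepsilon^2$ with uniform positive constants. For a small fixed $\varrho$ and $|\mathbf e(0)|\le\varrho$, it follows that:

$$|\mathbf e(t)|\le c_3\big(\varrho e^{-c_4t/\varepsilon}+\varepsilon\big)$$

By Gronwall's inequality, the core stays within $O(\varepsilon)$ of its trajectory under $\Gamma$, and in particular it stays in $\mathcal K$.

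Add $\mathbf e(0)$, in the ball of radius $\varrho$, to the parameters. As $\varepsilon\to0$, the displacement of the enlarged system converges uniformly to:

$$\big(\Phi(\omega),\ \Gamma(\mathbf z(2\pi))-\Gamma(\mathbf z(0))-\mathbf e(0)\big)$$

The difference of the two values of $\Gamma$ vanishes whenever $\Phi$ does. Scaling this difference to zero is thus a homotopy, without boundary zeros, to $(\Phi(\omega),-\mathbf e(0))$. That map has nonzero degree, so the enlarged family is essential for a small fixed $\varepsilon$.

**Step 4: a routing matrix of full row rank.** All link prices in this family lie in some interval $(\underline p,\bar p)$ with $\underline p>0$. For a small $\delta>0$, richness provides a source law with $U'(\delta)<\underline p$. Under prices in $(\underline p,\bar p)$, this law leaves an interval $[\delta',\delta]$ invariant. Here $\delta'=0$ if $0\in X$, and otherwise $\delta'$ is chosen with $U'(\delta')>\bar p$.

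Attach one such *private source* to each link. It sees only that link's price, and its rate is added once to that link's load. The other equations are perturbed by $O(\delta)$.

For each private source, introduce a parameter $\tau\in(\delta'-1,\delta+1)$, and start its rate at the point of $[\delta',\delta]$ nearest to $\tau$. Append its final rate minus $\tau$ to the displacement. For small $\delta$, the resulting map is linearly homotopic, without boundary zeros, to the product of the displacement from Step 3 and the maps $\tau\mapsto\delta-\tau$. It therefore has a zero. At this zero each $\tau$ lies in $[\delta',\delta]$, so the corresponding solution is periodic and nonconstant.

Finally, let $m$ be the largest entry of $\tilde A$. Replace every component other than the private sources by $m$ blocks of $n_d$ identical copies. Let each copy of source $r$ in block $j$ use all copies of link $l$ in the blocks $j+1,\dots,j+\tilde A_{lr}$ modulo $m$. Give each link copy its own private source.

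Each copy of $l$ then carries $\tilde A_{lr}n_r$ copies of $r$, and each copy of $r$ uses $\tilde A_{lr}n_l$ copies of $l$. Assigning to every copy the periodic trajectory of its original gives a solution of (2). The routing matrix has entries in $\{0,1\}$, and its private-source columns form an identity matrix, so it has full row rank. ■

### E. Proof of Theorem 3

Define cycles and their powers for (11) with $z=x$ and $w=-q$. Lemma 3 remains valid when the generators of $\mathcal C_K$ include those $K$-cycles of (11) whose monodromy matrix does not have the eigenvalue one. In Step 1, keep $b_d$ constant for such a component and use $\chi(0)$ as its parameter. Its block of $\Phi_0$ is then nondegenerate. The other steps use only that its rate is a smooth positive function of its state.

Suppose that the integral in (a) is positive. A change of $q$ that is small in $L^1$ makes it equal to $q^\circ$ near $0$ and $T$ and keeps the integral positive. Extend $q$ by $q^\circ$ on $[T,T+\tau]$, and repeat it periodically.

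Take a small closed ball around $\chi^\circ$. By the stability assumption, the period map on this ball converges in $C^1$ to the constant $\chi^\circ$ as $\tau\to\infty$. For large $\tau$, there is consequently a periodic solution whose initial state tends to $\chi^\circ$ and whose monodromy matrix tends to zero. Its mean rate $\bar x$ tends to $x^\circ$. With $\bar q$ denoting its mean price:

$$\int_0^{T+\tau}(x-\bar x)(q-\bar q)\,dt=\int_0^T(x-\bar x)(q-q^\circ)\,dt$$

The right side is positive for large $\tau$. Rescale the period to $2\pi$ by changing the gain. By (7), this cycle has $\sum_kP_k<0$.

Approximate its input in $C^1$ by trigonometric polynomials. The implicit function theorem gives a $K$-cycle with the same strict inequality, whose monodromy matrix does not have the eigenvalue one. For large $K$, adding a suitable vector from the hyperplane of Lemma 2(b) gives a vector of $\mathcal C_K$ with all entries negative. Lemma 3 then contradicts the hypothesis.

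If the integral in (b) is positive, the same periodic extension gives a cycle with $\langle\dot x\dot q\rangle>0$, because $\dot q=0$ on $[T,T+\tau]$. By (7), this means $\sum_kk^2P_k<0$. The same approximation, followed by Lemma 2(a) and Lemma 3, gives the contradiction. ■
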